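# The Optimal Delay of Parallel Sequential Change Detection with Mixed Gaussian Data Streams under False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $K$ data streams has its own change point, and the streams are observed through a known linear mixture in Gaussian noise. Correlated Gaussian streams are a special case. The change points are independent, uniform on $\{1,\dots,N\}$ when finite, and equally likely to be upward or downward. For incoherent mixtures, as $N\to\infty$ with at least $\log N$ expected changes per epoch, the minimum average decision delay under a false discovery rate constraint is determined to first order. It is the time at which an information function, given by a Riccati recursion, reaches $\log N$, provided that this function passes that level by a fixed factor within $O(\log N)$ steps. A polynomial-time decision feedback procedure comes within any fixed factor greater than one of this minimum. For a fixed i.i.d. Gaussian mixing matrix and $K/(N\log K)\to\infty$, there is an explicit critical number of sensors, of order $K(\log N)^2/N$. A fixed factor above it, the optimal delay is an explicit multiple of $\log N$. A fixed factor below it, the optimal delay is $N^{1-o(1)}$.

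**Index Terms**—average decision delay, decision feedback, false discovery rate, multiple change detection, phase transition

## I. INTRODUCTION

In Bayesian change detection [1], a decision maker watches a data stream and tries to raise an alarm soon after its distribution changes. If the change point is spread over $N$ epochs, the delay is about $(\log N)/I$, where $I$ is the Kullback–Leibler (KL) divergence between the post-change and pre-change distributions. In detection and isolation problems [2], the type of the change must also be named.

Chen, Zhang and Poor [3] considered many parallel streams with separate change points, and measured errors by the false discovery rate (FDR) [4]. For independent streams, they gave procedures whose average decision delay (ADD) stays bounded as the number of streams grows. They left correlated streams for future work. Optimality under local error criteria was later studied for separately observed streams in [5], [6]. Error guarantees that allow dependence appear in [7], together with a delay lower bound for a fixed number of independent streams. See [8] for a survey.

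When the streams are coupled, through correlated noise or through shared sensors, a new difficulty arises. A change that has not yet been detected acts as noise for all the other streams. Longer delays therefore produce more interference, which in turn produces longer delays. This effect is absent from the work on detecting a single change from compressed measurements [9], [10]. Methods for tracking sparse signals, such as [11], address estimation error. To our knowledge, the optimal delay with many interfering changes has not been determined.

We determine it for the Gaussian model of Section II. There, each stream changes at each of the first $N$ epochs with probability $\rho\asymp1/N$, the signs of the changes are symmetric, and $K\rho\ge\log N$. The mixture is known and incoherent. Our contributions are the following.

1. We give a polynomial-time procedure whose FDR tends to zero, and a delay lower bound for all procedures. Both are expressed through one function $J$. If $J$ passes $\log N$ by a fixed factor within $O(\log N)$ steps, they match: the optimal ADD is asymptotic to $\min\{m:J(m)\ge\log N\}$ at every fixed FDR level.

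2. For streams with shift $\pm\mu$ and an incoherent covariance $\Sigma$ whose inverse is not too large, the optimal ADD is asymptotic to $(\log N)/I$ with $I=\lim\mu^2\operatorname{tr}(\Sigma^{-1})/(2K)$.

3. For $M$ sensors with a fixed i.i.d. Gaussian mixing matrix and $K\rho/\log K\to\infty$, put
$$M^*=\frac{2K\rho(\log N)^2}{I},\qquad r=\lim\sqrt{M^*/M}<\infty. \tag{1}$$
The optimal ADD is asymptotic to
$$\frac{\log N}{I}\cdot\frac{\operatorname{artanh}r}{r}$$
if $r<1$, and equals $N^{1-o(1)}$ if $r>1$.

Several of our ideas have precedents. Successive cancellation with linear filtering attains the sum capacity of the Gaussian multiple-access channel [12], also for asynchronous users [13], and successive thresholding decodes sparse superposition codes [14]. The staggered change points play a role similar to that of spatial coupling [15]. Our procedure uses screening and cleaning [16] and Gaussian data splitting [17], and its analysis uses restricted isometry [18]. The lower bound is an area argument in the spirit of [19], [20]. The closest phenomenon is the all-or-nothing transition in static sparse regression [20], where the threshold is attained by exhaustive search. In the sequential problem, it is attained efficiently.

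Section II formulates the problem. Section III presents the decision procedure, and Section IV analyzes it. Section V proves the lower bound. Section VI derives the optimal delay and the phase transition, and Section VII concludes.

## II. PROBLEM SETUP

### A. Model and Performance Metrics

Stream $k\in[K]$ has a change point $t_k$ and a change type $\sigma_k$. All of these variables are independent, $\sigma_k$ is uniform on $\{-1,1\}$, and
$$\mathbb P(t_k=t)=\rho\quad(1\le t\le N),\qquad \mathbb P(t_k=\infty)=\pi_\infty=1-\rho N .$$
Here $\pi_\infty\in(0,1)$ is fixed. Define vectors $b_t$ and $x_n$ in $\mathbb R^K$ by $b_t(k)=\sigma_k\mathbf 1\{t_k=t\}$ and $x_n=\sum_{t\le n}b_t$. The decision maker observes
$$X_n=Ax_n+W_n,\qquad n=1,2,\dots, \tag{2}$$
where $A$ is a known $M\times K$ matrix and the $W_n$ are independent standard Gaussian vectors, independent of the changes. Put $\Omega=A^{\mathsf T}A$, so that
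$$Y_n:=A^{\mathsf T}X_n=\Omega x_n+Z_n,\qquad Z_n\sim\mathcal N(0,\Omega).$$

Streams with mean $\mu x_n$ and covariance $\Sigma$ correspond, after whitening, to $\Omega=\mu^2\Sigma^{-1}$. The choice $\Sigma=\mathrm{Id}$ gives a Gaussian instance of the detection and isolation model of [3, Sec. V]. Unlike [3], we keep all sensors running after a declaration.

**Definition** A decision procedure consists of stopping times $T_k\le2N$ and decided types $\hat\sigma_k$, determined at time $T_k$. It may use all observations and an independent random seed $\omega$. Stream $k$ is *declared* if $T_k<2N$. The declaration is *false* if $T_k<t_k$ or $\hat\sigma_k\ne\sigma_k$.

**Definition** Let $R$ and $V$ be the numbers of declarations and of false declarations. Then
$$\mathrm{FDR}=\mathbb E\frac{V}{R\vee1},\qquad \mathrm{ADD}=\frac{\sum_k\mathbb E(T_k-t_k)^+}{\sum_k\mathbb P(T_k\ge t_k)} .$$
Thus the ADD is $\mathbb E[T_k-t_k\mid T_k\ge t_k]$ for a uniformly chosen stream. We write $\mathrm{ADD}^*_\alpha$ for its infimum over all procedures with $\mathrm{FDR}\le\alpha$.

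Throughout, $\alpha\in(0,1)$ is fixed, $N\to\infty$, and $K$ and $A$ depend on $N$. We put $L=\log N$ and $K_1=\#\{k:t_k<\infty\}$. For a symmetric $K\times K$ matrix $F$, write $\tau(F)=K^{-1}\operatorname{tr}F$ and $\widetilde F=F-\tau(F)\mathrm{Id}$. The spectral norm is $\|F\|$, and $\|F\|_{[p]}$ is the largest spectral norm of a principal submatrix of order at most $p$.

### B. The Information Function

For $\lambda\ge0$, define
$$q_0(\lambda)=0,\qquad q_{m+1}(\lambda)=\lambda+\frac{q_m(\lambda)}{1+\rho q_m(\lambda)}. \tag{3}$$
Put $Q_m=q_m(\Omega)$ and
$$J(m)=\tfrac12\tau(Q_m). \tag{4}$$
For $0\le i\le m$, define the commuting matrices
$$H_{m,i}=\prod_{u=1}^{i}(\mathrm{Id}+\rho Q_{m-u})^{-1},\qquad G_{m,i}=Q_{m-i}H_{m,i}.$$
The $H_{m,i}$ will be the taps of a linear filter of length $m$, and $G_{m,i}$ its response to a change at lag $i$.

**Lemma 1.**

(a) *$J$ is nondecreasing and concave, $J(1)=\tau(\Omega)/2$, and $0\preceq G_{m,i}\preceq Q_m=G_{m,0}$.*

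(b) *$G_{m,i}=\Omega\sum_{u=i}^{m-1}H_{m,u}$, and*
$$\rho\sum_{i=1}^{m-1}G_{m,i}^2+\Omega\sum_{i=0}^{m-1}H_{m,i}^2=Q_m. \tag{5}$$

(c) *If $\Gamma=(\min\{i,j\})_{i,j\le D}$, then $\det(\mathrm{Id}+\rho\lambda\Gamma)=\prod_{m=1}^D(1+\rho q_m(\lambda))$.*

(d) *As $\rho\lambda\to0$, uniformly in $m$,*
$$q_m(\lambda)=(1+o(1))\sqrt{\lambda/\rho}\,\tanh\big(m\sqrt{\rho\lambda}\big). \tag{6}$$

*Proof.* The map $q\mapsto q/(1+\rho q)$ is increasing and 1-Lipschitz. Hence the increments of $q_m$ are nonnegative and nonincreasing, which gives (a).

For (b), omit the index $m$. The definitions give $G_i-G_{i+1}=\Omega H_i$, $H_i-H_{i+1}=\rho G_{i+1}$ and $G_m=0$. The first claim follows by summation. Moreover, $\rho G_{i+1}^2+\Omega H_i^2=H_iG_i-H_{i+1}G_{i+1}$, which telescopes to (5).

For (c), note that $\det\Gamma=1$, and that $\Gamma^{-1}$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Gaussian elimination of $\Gamma^{-1}+\rho\lambda\,\mathrm{Id}$ from the last row has pivots $p_1=1+\rho\lambda$ and $p_{m+1}=2+\rho\lambda-1/p_m$. By (3), $p_m=1+\rho q_m$.

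For (d), put $2\sinh(\theta/2)=\sqrt{\rho\lambda}$. The pivot recursion is solved by $p_m=\cosh((m+\frac12)\theta)/\cosh((m-\frac12)\theta)$. Therefore $q_m=\sqrt{\lambda/\rho}\,\sinh(m\theta)/\cosh((m-\frac12)\theta)$, which implies (6). ∎

By part (b), for every epoch $a$,
$$\sum_{i=0}^{m-1}H_{m,i}Y_{a+i}=Q_mx_a+\sum_{i=1}^{m-1}G_{m,i}b_{a+i}+\sum_{i=0}^{m-1}H_{m,i}Z_{a+i}. \tag{7}$$
By (5), the last two terms together have covariance at most $Q_m$. So $J(m)$ measures the information about a change collected in $m$ epochs, when earlier changes are cancelled and later ones are treated as noise.

### C. Assumptions

Put $d=\lceil\sqrt L\rceil$ and $s=\lceil K\rho d\rceil$. We use two assumptions.

**(A1)** $K\rho\ge L$, $\ \tau(\Omega)\to2I\in(0,\infty)$, and $\rho\|\Omega\|\to0$.

**(A2)** (Incoherence.) Uniformly over $0\le i<m\le N$ with $J(m)\le3L$,
$$\|\widetilde G_{m,i}\|_{[2]}=o(1),\qquad \|\widetilde Q_m\|_{[6s]}=o(L),\qquad \|\widetilde\Omega\|_{[6s]}=o(1).$$

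The constant $I$ is the limiting KL divergence per epoch of a single change. By (6) and (A1), $\rho\|Q_m\|\to0$ uniformly in $m$. Section VI verifies the assumptions for factor models and for random mixtures.

## III. DECISION PROCEDURE

The procedure, called MDI-DF (multiple detection and isolation with decision feedback), keeps an estimate of the state as it was $D$ epochs ago and subtracts its effect. A long filter nominates streams whose estimate looks wrong. A short average then decides the state of each nominated stream. Declarations are irrevocable, but the internal estimate may be corrected.

Fix $\varepsilon\in(0,1)$, and set
$$D=\min\{m:J(m)\ge(1+\varepsilon)L\},\qquad q=2J(D). \tag{8}$$
Choose $\eta\in(0,\frac12)$ and $c>0$ such that $(1-2\eta)^2(1+\varepsilon)=(1+\eta)(1+c)$.

Using the seed, generate independent vectors $Z^\circ_n\sim\mathcal N(0,\Omega)$, and form
$$Y'_n=Y_n+\eta^{1/2}Z^\circ_n,\qquad Y''_n=Y_n-\eta^{-1/2}Z^\circ_n .$$
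Their noises $Z'_n$ and $Z''_n$ are independent, with covariances $(1+\eta)\Omega$ and $(1+1/\eta)\Omega$.

Block $j$ consists of the $d$ epochs starting at $a_j=(j-1)d+1$. It is processed at epoch $n_j=a_j+D-1$. Under (A1), $D\ge d$ for large $N$. Put $w=\lceil D/d\rceil$, and let $j^*$ be the last $j$ with $n_j<2N$.

**Algorithm 1 MDI-DF**

Set $z_j=0$ and $\mathcal T_j=\mathcal L_j=\emptyset$ for $j\le0$. For $j=1,\dots,j^*$, do the following at epoch $n_j$.

1) Compute
$$U_j=q^{-1}\Big(\sum_{i=0}^{D-1}H_{D,i}Y'_{a_j+i}-Q_Dz_{j-1}\Big).$$

2) Set $\mathcal T_j=\{k:|U_j(k)|\ge1-\eta\}$, and form the list $\mathcal L_j=\mathcal T_{j-w+1}\cup\dots\cup\mathcal T_j$.

3) With $\bar Y''_j$ the average of $Y''_n$ over block $j$, compute
$$C_j=z_{j-1}+\tau(\Omega)^{-1}\big(\bar Y''_j-\Omega z_{j-1}\big).$$

4) For $k\in\mathcal L_j$, let $z_j(k)$ be a point of $\{-1,0,1\}$ nearest to $C_j(k)$. For all other $k$, let $z_j(k)=z_{j-1}(k)$.

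5) Declare every undeclared stream with $z_j(k)\ne0$, and give it type $z_j(k)$.

Streams that are never declared have $T_k=2N$. Each block takes a number of arithmetic operations polynomial in $K$, $M$ and $D$.

## IV. ANALYSIS OF THE DECISION PROCEDURE

### A. The Interference

We first show that the interference obeys Gaussian tail bounds. Let $m\le N$ satisfy $J(m)\le3L$, and let $i_0\in\{0,1\}$ and $\eta\in[0,1]$. With noises $Z'_n$ of covariance $(1+\eta)\Omega$, define
$$\nu_{k,a}=\sum_{i=i_0}^{m-1}\sum_{l\ne k}G_{m,i}(k,l)\,b_{a+i}(l)+\sum_{i=0}^{m-1}(H_{m,i}Z'_{a+i})(k). \tag{9}$$
Let $\mathcal H_a$ be the $\sigma$-field generated by $b_1,\dots,b_a$ and by all noises at epochs before $a$.

**Lemma 2.** *Assume (A1) and (A2), and fix an integer $p$. Let $\mathcal S$ be a set of $p$ pairs $(k,a)$, such that any two of the epochs are equal or differ by at least $m$. Then, uniformly in $m$, $\mathcal S$ and $u\in[0,1]$,*
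$$\log\mathbb E\exp\Big(u\sum_{(k,a)\in\mathcal S}|\nu_{k,a}|\Big)\le pu^2(1+\eta)J(m)+o(L). \tag{10}$$
*If $i_0=1$ and all the epochs equal $a$, then (10) also holds conditionally on $\mathcal H_a$, with $J(m)/\pi_\infty$ in place of $J(m)$. Finally, $\mathbb E\nu_{k,a}^2=O(L)$.*

*Proof.* At an additive cost of $p\log2$, we may replace the absolute values by fixed signs. For each epoch $a$ that occurs, collect its signs in a vector $v_a\in\{-1,0,1\}^K$. The signed sum is then a centered Gaussian variable plus the independent sum $\sum_l\sigma_lg_l(t_l)$, where
$$g_l(a+i)=\sum_{k\ne l}v_a(k)G_{m,i}(k,l)\qquad(i_0\le i<m),$$
and $g_l=0$ outside these disjoint windows.

By (A2), $\max|g_l(t)|=o(1)$. Hence
$$\mathbb Ee^{u\sigma_lg_l(t_l)}\le1+\rho\sum_t\big(\cosh(ug_l(t))-1\big)\le\exp\Big((1+o(1))\frac{\rho u^2}{2}\sum_tg_l(t)^2\Big).$$
We have $g_l(a+i)=(G_{m,i}v_a)(l)$ unless $v_a(l)\ne0$. The at most $pm$ exceptions contribute $o(\rho m)=o(1)$ to $\rho\sum_{l,t}g_l(t)^2$. By (5), that sum plus the variance of the Gaussian part is at most
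$$\sum_a\big[(1+\eta)v_a^{\mathsf T}Q_mv_a+\rho\|Q_mv_a\|^2\big]+o(1)=2p(1+\eta)J(m)+o(L).$$
The last step uses (A2) and $\rho\|Q_m\|\to0$. This proves (10) and the bound on the second moment.

Given $\mathcal H_a$, the streams remain independent. If $i_0=1$, those with $t_l\le a$ contribute nothing. The others have symmetric signs and change at any given epoch with probability at most $\rho/\pi_\infty$. The same calculation gives the conditional claim. ∎

### B. False Discovery Rate and Average Decision Delay

**Theorem 3.** *Assume (A1) and (A2), and suppose that $D$ in (8) is $O(L)$. Then MDI-DF satisfies*
$$\mathrm{FDR}\to0,\qquad\mathrm{ADD}\le(1+o(1))D.$$

*Proof.* The main task is to show that wrong cancellations do not accumulate. Part 1 defines a likely event, Part 2 bounds the number of wrong estimates on that event, and Part 3 concludes.

By Lemma 1(a), $(1+\varepsilon)L\le J(D)\le3L$ and $D\asymp L$, so $w=O(\sqrt L)$. We use (9) with $m=D$ and $i_0=1$. Fix $\delta\in(0,\frac15)$.

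**Part 1:** Define
$$\Delta_j=\{k:a_j<t_k\le a_{j+1}\},\qquad \mathcal P_j=\mathcal L_{j-w}\cup\{k:z_{j-w}(k)\ne x_{a_j}(k)\}.$$
Since $n_{j-w}<a_j$, the set $\mathcal P_j$ is $\mathcal H_{a_j}$-measurable. Let $\zeta_j$ be $\tau(\Omega)^{-1}$ times the average of $Z''_n$ over block $j$. It is independent of $\mathcal L_j$, which uses $Y''$ only from earlier blocks.

We claim that, for large $N$, each of the following statements fails with probability at most $N^{-4}$.

- **(E1)** $|\Delta_j|\le2s$.
- **(E2)** Fewer than $s$ streams have $|\nu_{k,a_j}|\ge(1-2\eta)q$.
- **(E3)** If $|\mathcal P_j|\le L^2s$, then fewer than $\delta s$ members of $\mathcal P_j$ have $|\nu_{k,a_j}|\ge\eta q/2$, and fewer than $\delta s$ have $a_j<t_k<a_j+D$.
- **(E4)** If $|\mathcal L_j|\le L^2s$, then fewer than $\delta s$ members of $\mathcal L_j$ have $|\zeta_j(k)|\ge\frac14$.

For (E1), the Chernoff bound gives $e^{-s/3}$, and $s\ge L^{3/2}$.

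For (E2) and (E3), we use a counting bound. Suppose that any $p$ out of $n$ events occur together with probability at most $\beta^p$. Markov's inequality for the $p$th factorial moment gives, for $v\ge2p$,
$$\mathbb P(\text{at least }v\text{ of the events occur})\le(2n\beta/v)^p. \tag{11}$$
For (E2), Lemma 2 with $u=(1-2\eta)/(1+\eta)$ gives $\beta=N^{-1-c+o(1)}$, while $n/v=K/s=O(N)$. For (E3), condition on $\mathcal H_{a_j}$, so that $n/v\le L^2/\delta$. For the first count, Lemma 2 with $u=\pi_\infty\eta/(2+2\eta)$ gives $\beta=N^{-\pi_\infty\eta^2/8+o(1)}$. For the second, we may take $\beta=\rho D/\pi_\infty$. In all three cases, a large fixed $p$ proves the claim.

For (E4), put $p=\lceil\delta s\rceil$. By (A2), a signed sum of $p$ coordinates of $\zeta_j$ has variance $O(p/d)$. It therefore reaches $p/4$ with probability at most $e^{-c'pd}$, for a constant $c'>0$. A union bound over subsets of $\mathcal L_j$ and over signs gives
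$$\big(2eL^2\delta^{-1}e^{-c'd}\big)^p\le e^{-p}\le N^{-4}.$$

Thus, with probability $1-O(N^{-3})$, (E1) holds for all $j\ge0$ and (E2)–(E4) hold for $1\le j\le j^*$. We call this the good event.

**Part 2:** Suppose that $\|B\|_{[6s]}=o(1)$, and that $v$ has at most $5s$ nonzero entries, each at most 2 in absolute value. Then, for every fixed $\theta>0$ and large $N$,
$$\#\{k:|(Bv)(k)|\ge\theta\}\le\delta s. \tag{12}$$
Indeed, any set $S$ of at most $s$ such coordinates satisfies $\theta^2|S|\le20s\|B\|_{[6s]}^2=o(s)$. This bound is deterministic, so $v$ may depend on the noise. By (A2), it applies to $B=\widetilde Q_D/q$ and to $B=\widetilde\Omega/\tau(\Omega)$.

Let $e_j=x_{a_j}-z_{j-1}$, and let $\mathcal W_j$ be its support. We prove by induction that, on the good event,
$$|\mathcal W_j|\le3s\qquad(1\le j\le j^*+1). \tag{13}$$
Initially $\mathcal W_1=\Delta_0$. Assume (13) up to index $j\le j^*$.

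*The list is short.* If $t_k\notin(a_j,a_j+D)$, then (7) gives
$$U_j(k)=e_j(k)+q^{-1}(\widetilde Q_De_j)(k)+q^{-1}\nu_{k,a_j}. \tag{14}$$
Hence each member of $\mathcal T_j$ lies in $\mathcal W_j$, or changes within the window, or has $|(\widetilde Q_De_j)(k)|\ge\eta q$, or has $|\nu_{k,a_j}|\ge(1-2\eta)q$. By (13), (E1), (12) and (E2), $|\mathcal T_j|\le(2w+5)s$. The same holds at earlier indices, so $|\mathcal L_i|=O(Ls)$ for all $i\le j$.

*Listed streams are rarely misjudged.* Let $\bar x_j$ be the average of $x_n$ over block $j$. Then
$$C_j=\bar x_j+\tau(\Omega)^{-1}\widetilde\Omega(\bar x_j-z_{j-1})+\zeta_j,$$
and $\bar x_j-z_{j-1}$ is supported on $\mathcal W_j\cup\Delta_j$. Put
$$\mathcal F_j=\{k\in\mathcal L_j:|C_j(k)-\bar x_j(k)|\ge\tfrac12\}.$$
By (12) and (E4), $|\mathcal F_j|\le2\delta s$.

*Wrong estimates are rarely overlooked.* Let $k\in\mathcal W_j\setminus\mathcal L_j$. If also $k\notin\mathcal L_{j-w}$, then $k$ lies in none of $\mathcal T_{j-2w+1},\dots,\mathcal T_j$. In that case $z_{j-w}(k)=z_{j-1}(k)\ne x_{a_j}(k)$. Consequently
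$$\mathcal W_j\setminus\mathcal L_j\subseteq\mathcal P_j.$$
By the induction hypothesis and (E1), $|\mathcal P_j|\le|\mathcal L_{j-w}|+3s+2ws\le L^2s$, so (E3) applies.

Every $k\in\mathcal W_j\setminus\mathcal L_j$ has $|e_j(k)|\ge1$ and $|U_j(k)|<1-\eta$. Therefore either it changes within the window, or one of the last two terms of (14) is at least $\eta/2$ in absolute value. By (12) and (E3), $|\mathcal W_j\setminus\mathcal L_j|\le3\delta s$.

A stream outside $\Delta_j$ has constant state on $[a_j,a_{j+1}]$. Hence
$$\mathcal W_{j+1}\subseteq\Delta_j\cup\mathcal F_j\cup(\mathcal W_j\setminus\mathcal L_j).$$
This gives $|\mathcal W_{j+1}|\le(2+5\delta)s\le3s$ and completes the induction.

**Part 3:** Suppose that stream $k$ is declared in block $j$ and $k\notin\mathcal F_j$. Then $\bar x_j(k)$ is nonzero and has the sign of $z_j(k)$, so the declaration is correct. On the good event, therefore,
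$$V\le2\delta sj^*\le8\delta K\rho N.$$
Since $a_{j^*+1}>N$, every changed stream that is never declared lies in $\mathcal W_{j^*+1}$. Thus $R\ge K_1-3s$. Now $K_1/(K\rho N)\to1$ in probability and $s=o(K)$, so $\limsup\mathrm{FDR}\le8\delta$. The procedure does not depend on $\delta$. Hence $\mathrm{FDR}\to0$, and likewise $\mathbb EV=o(K)$.

Let a changed stream $k$ be declared in block $j$, with $j=j^*+1$ if it is never declared. Then $T_k\le a_j+D-1$, and $k\in\mathcal W_i$ for every $i\le j$ with $a_i\ge t_k$. Therefore
$$(T_k-t_k)^+\le D+d\,\#\{i\le j^*+1:k\in\mathcal W_i\}.$$
By (13), the total delay on the good event is at most $K_1D+O(Kd)$. The complement of the good event contributes $O(KN^{-2})$ to its expectation. Finally, $\sum_k\mathbb P(T_k\ge t_k)\ge\mathbb EK_1-\mathbb EV$, and $d=o(D)$. The bound on the ADD follows. ∎

## V. A LOWER BOUND FOR ALL DECISION PROCEDURES

MDI-DF treats recent changes as noise. The next result shows that decoding them jointly cannot improve the delay to first order. The parameter $\ell$ lets it cover very long delays as well.

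**Theorem 4.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. Let the integers $1\le\ell\le D\le N^{1-\varepsilon}$ satisfy*
$$J(D)-J(\ell)=o(L),\qquad J(D)+\log\ell\le(1-\varepsilon)L. \tag{15}$$
*Then $\mathrm{ADD}^*_\alpha\ge(1-o(1))D$.*

*Proof.* Part 1 bounds the information carried by $D$ epochs. Parts 2 and 3 show that linear filters already account for almost all of it, and that fast declarations would require more. Part 4 converts this into a delay bound. All error terms are uniform over procedures.

Write $\mathsf I$ for mutual information and $b_a^n$ for $(b_a,\dots,b_n)$, and similarly for $X$. Put
$$\iota(t,m)=\mathsf I\big(b_t;\,X_1^{t+m-1},\omega\mid b_1^{t-1}\big).$$

**Part 1:** Let $D\le n\le N$ and $a=n-D+1$. Put $\check X=(X_u-Ax_{a-1})_{a\le u\le n}$. Given $b_1^{a-1}$, the pair $(X_1^{a-1},\omega)$ is independent of $(b_a^n,\check X)$. By the chain rule,
$$\sum_{m=1}^D\iota(n-m+1,m)=\mathsf I(b_a^n;\check X\mid b_1^{a-1}).$$
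The entries of $b_a^n$ are centered and uncorrelated, with variance $\rho$. So $\check X$ has covariance $\mathrm{Id}+\rho\,\Gamma\otimes AA^{\mathsf T}$. Conditioning reduces differential entropy, and the Gaussian law maximizes it for a given covariance. By Lemma 1(c),
$$\sum_{m=1}^D\iota(n-m+1,m)\le\frac12\sum_{m=1}^D\operatorname{tr}\log(\mathrm{Id}+\rho Q_m)\le\rho K\sum_{m=1}^DJ(m). \tag{16}$$

**Part 2:** Fix $m\le D$ and a stream $k$. Put $m'=\min\{m,\ell\}$, $J'=J(m')$ and $\beta=e^{-J'}$. By (15),
$$J'=J(m)-o(L),\qquad N\beta\ge\ell N^\varepsilon. \tag{17}$$
For $1\le t\le N$, let $S_t$ be the $k$th coordinate of $\sum_{i<m'}H_{m',i}Y_{t+i}-Q_{m'}x_{t-1}$. Use (9) with length $m'$, $i_0=0$, $\eta=0$ and $Z'=Z$. By (7), $S_t=\nu_{k,t}$ unless $t\le t_k<t+m'$. Define the events
$$\mathcal E_t=\{|S_t|\ge2J'-L^{2/3}\},\qquad \mathcal E^\circ_t=\{|\nu_{k,t}|\ge2J'-L^{2/3}\},\qquad \mathcal A_t=\{t\le T_k<t+m\}.$$

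If $t_k=t$, then $S_t=\sigma_k(2J'+o(1))+\nu_{k,t}$. The variable $\nu_{k,t}$ is independent of $(t_k,\sigma_k)$ and has second moment $O(L)$. By Chebyshev's inequality,
$$\mathbb P(\mathcal E_t\mid t_k=t)=1-o(1). \tag{18}$$

Lemma 2 with $u=1$ gives
$$\mathbb P(\mathcal E^\circ_t)\le\beta N^{o(1)},\qquad \mathbb P(\mathcal E^\circ_t\cap\mathcal E^\circ_{t'})\le\beta^2N^{o(1)}\quad(|t-t'|\ge\ell).$$
In particular, by (17), $\mathbb P(\mathcal E_t)\le\mathbb P(\mathcal E_t^\circ)+\rho\ell\le\beta N^{o(1)}$.

Partition $\{1,\dots,N\}$ into consecutive intervals of length $D$, the last possibly shorter. There are at most $2N/D$ of them. Let $\mathcal N_i$ count the epochs $t$ in the $i$th interval at which $\mathcal E^\circ_t$ occurs. Then
$$\mathbb E\mathcal N_i^2\le(D\ell\beta+D^2\beta^2)N^{o(1)}.$$
The epochs at which $\mathcal A_t$ occurs lie in at most two of the intervals. Therefore
$$\sum_{t=1}^N\mathbb P(\mathcal A_t\cap\mathcal E_t)\le\ell+2\Big(\sum_i\mathbb E\mathcal N_i^2\Big)^{1/2}\le\ell+\big(\sqrt{N\ell\beta}+\beta\sqrt{ND}\big)N^{o(1)}.$$
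By (17) and $D\le N^{1-\varepsilon}$, the right side is at most $\beta N^{1-\varepsilon/2+o(1)}$.

Now define
$$f_t=\mathbf 1_{\mathcal E_t}\big(J'+\tfrac\varepsilon2L\,\mathbf 1_{\mathcal A_t}\big)\ge0.$$
We have
$$\mathbb Ee^{f_t}\le1+\beta^{-1}\mathbb P(\mathcal E_t)+\beta^{-1}N^{\varepsilon/2}\,\mathbb P(\mathcal A_t\cap\mathcal E_t),$$
and the average of this bound over $t$ is $N^{o(1)}$. By Jensen's inequality,
$$\frac1N\sum_{t=1}^N\log\mathbb Ee^{f_t}=o(L), \tag{19}$$
where every summand is nonnegative.

**Part 3:** The variable $f_t$ is a function of $\Xi=(b_1^{t-1},X_1^{t+m-1},\omega)$. Given $b_1^{t-1}$, the coordinates of $b_t$ are independent. Hence
$$\iota(t,m)\ge\sum_k\mathsf I\big(\mathbf 1\{t_k=t\};\Xi\mid b_1^{t-1}\big)\ge\rho\sum_k\mathrm{KL}\big(\mathbb P_{\Xi\mid t_k=t}\,\big\|\,\mathbb P_{\Xi\mid t_k\ge t}\big).$$
For the second inequality, write each mutual information as an average of divergences and keep only the contribution of $\{t_k=t\}$. Then use that $\{t_k\ge t\}$ is determined by $b_1^{t-1}$, and that $b_1^{t-1}$ has the same law given $t_k=t$ as given $t_k\ge t$.

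Apply the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$ to $f_t$. By (17), (18) and $\mathbb P(t_k\ge t)\ge\pi_\infty$, the $k$th divergence is at least
$$J(m)+\tfrac\varepsilon2L\,\mathbb P(t\le T_k<t+m\mid t_k=t)-\log\mathbb Ee^{f_t}-o(L).$$

Insert this bound into (16), and sum over $n=D,\dots,N$. The terms $J(m)$ cancel, and (19) controls the logarithms. For each $m$, the sum omits only $D-1=o(N)$ values of $t\in\{1,\dots,N\}$. Dividing by $\varepsilon L/2$ gives
$$\sum_{m=1}^D\sum_k\mathbb P(t_k\le T_k<t_k+m)=o(DK). \tag{20}$$

**Part 4:** Let $K_2=\#\{k:t_k\le T_k\}$. By (20),
$$\sum_k\mathbb E(T_k-t_k)^+\ge\sum_{m=1}^D\sum_k\mathbb P(T_k\ge t_k+m)=D\,\mathbb EK_2-o(DK).$$
We also have $V\ge K_1-K_2$ and $R-V\le K_2$. Thus $V/(R\vee1)\ge1-K_2/K_1$ whenever $K_1>0$. Since $\mathrm{FDR}\le\alpha$ and $K_1/K\to1-\pi_\infty$ in probability,
$$\mathbb EK_2\ge(1-\alpha-o(1))(1-\pi_\infty)K.$$
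Dividing the total delay by $\mathbb EK_2$ completes the proof. ∎

## VI. THE OPTIMAL DELAY AND A PHASE TRANSITION

### A. General Mixtures

**Theorem 5.** *Assume (A1) and (A2). Suppose that $J(\lceil CL\rceil)\ge(1+\varepsilon_0)L$ for some constants $C,\varepsilon_0>0$ and all large $N$. Then, for every $\alpha\in(0,1)$,*
$$\mathrm{ADD}^*_\alpha\sim D^*:=\min\{m:J(m)\ge\log N\}.$$
*MDI-DF with parameter $\varepsilon<\min\{\varepsilon_0,1\}/2$ has vanishing FDR and ADD at most $(1+O(\varepsilon)+o(1))D^*$.*

*Proof.* By concavity, $J(m+1)-J(m)\ge\varepsilon_0L/(2\lceil CL\rceil)$ whenever $J(m)\le(1+\varepsilon_0/2)L$. Let $D_+$ be given by (8), and let $D_-$ be the largest $m$ with $J(m)\le(1-2\varepsilon)L$. Then $D_-\le D^*\le D_+$ and $D_+-D_-=O(\varepsilon L+1)$. Also $D^*\ge(1-o(1))L/I$, by Lemma 1(a).

Apply Theorem 3 with $D=D_+$, and Theorem 4 with $\ell=D=D_-$. Then let $\varepsilon\downarrow0$. ∎

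The next lemma shows that incoherence holds for generic eigenvectors.

**Lemma 6.** *Suppose that $K\rho/\log K\to\infty$, $\tau(\Omega)\to2I$ and $\|\Omega\|=O(N/L^2)$. If $\Omega$ has a given spectrum and Haar-distributed eigenvectors, then (A1) holds for large $N$, and the limits in (A2) hold in probability.*

*Proof.* Eventually $K\ge N$, so (A1) is immediate.

Let $F\succeq0$ be a function of $\Omega$, with eigenvalues $\phi_i$. For a fixed unit vector $v$, the form $v^{\mathsf T}\widetilde Fv$ is distributed as $\sum_i(\phi_i-\tau(F))g_i^2/\|g\|^2$, where $g$ is standard Gaussian. Note that $\sum_i(\phi_i-\tau(F))^2\le K\tau(F)\|F\|$. Apply Bernstein's inequality [21] to the numerator and the denominator. For $1\le\xi=o(K)$, with probability at least $1-4e^{-\xi}$,
$$|v^{\mathsf T}\widetilde Fv|\le C_0\big(\sqrt{y\,\tau(F)}+y\big),\qquad y=\xi\|F\|/K,$$
where $C_0$ is an absolute constant.

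The unit sphere of $\mathbb R^p$ has a $\frac14$-net of size at most $9^p$, and the norm of a symmetric matrix is at most twice its largest absolute quadratic form on that net [21]. Take $\xi=p\log(9eK/p)+3\log K$. A union bound gives
$$\|\widetilde F\|_{[p]}\le2C_0\big(\sqrt{y\,\tau(F)}+y\big)$$
with probability $1-O(K^{-3})$. At most $N^2\le K^2$ matrices occur in (A2). Each has $\tau(F)\le6L$ and, by (6), $\|F\|=O(N/L)$.

For $p=2$ we get $y=o(1/L)$. For $p=6s$ we have $\xi=O(KL^{3/2}/N)$, so $y=O(L^{1/2})$ when $F=Q_m$, and $y=O(L^{-1/2})$ when $F=\Omega$. These give the three limits in (A2). ∎

### B. Correlated Data Streams

**Corollary 7.** *Let the streams have shift $\pm\mu$ and covariance $\Sigma$. Suppose that $\Omega=\mu^2\Sigma^{-1}$ satisfies (A1), (A2) and $\|\Omega\|=o(N/L^2)$. Then*
$$\mathrm{ADD}^*_\alpha\sim\frac{2\log N}{\mu^2\,\tau(\Sigma^{-1})}.$$

*Proof.* By (6), $J(m)=(1+o(1))Im$ for $m=O(L)$. Apply Theorem 5. ∎

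Besides the covariances of Lemma 6, this covers white noise of fixed variance plus common factors, when $\mu$ is fixed, $K\rho\ge L$, and the projector $\Pi$ onto the factor loadings has diagonal entries $O(1/K)$. Indeed, $J(m)\le3L$ then forces $m=O(L)$. Each $\widetilde G_{m,i}$ therefore has the form $O(L/K)\,\mathrm{Id}+\Pi F\Pi$ with $\|F\|=O(L)$. Hence $\|\widetilde G_{m,i}\|_{[p]}=O(pL/K)$, which gives (A2).

For example, unit-variance streams with a fixed common correlation $\gamma\in[0,1)$ have optimal delay asymptotic to $2(1-\gamma)\mu^{-2}\log N$.

### C. The Critical Number of Sensors

**Theorem 8.** *Let $A$ have i.i.d. $\mathcal N(0,2I/M)$ entries, drawn once and known to the decision maker. Suppose that $K\rho/\log K\to\infty$, and that the limit $r\in[0,\infty)$ in (1) exists. Then, for every $\alpha\in(0,1)$, the following limits hold in probability over $A$:*
$$\frac{I\cdot\mathrm{ADD}^*_\alpha}{\log N}\to\frac{\operatorname{artanh}r}{r}\quad\text{if }r<1,\qquad\qquad \frac{\log\mathrm{ADD}^*_\alpha}{\log N}\to1\quad\text{if }r>1.$$
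*At $r=0$, the first limit is read as 1.*

*Proof.* The matrix $\Omega$ is orthogonally invariant, and $\tau(\Omega)\to2I$ in probability. The nonzero singular values of a standard Gaussian $M\times K$ matrix lie within $\sqrt{\min\{M,K\}}+u$ of $\sqrt{\max\{M,K\}}$, with probability at least $1-2e^{-u^2/2}$ [21]. Hence, with probability tending to one, $\|\Omega\|=O(1+K/M)=O(N/L^2)$, and Lemma 6 applies. By passing to subsequences, we may assume that all these limits and bounds hold almost surely.

If $r=0$, then $\|\Omega\|=o(N/L^2)$, and the proof of Corollary 7 applies.

If $r>0$, then $M/K\to0$, and all $M$ nonzero eigenvalues of $\Omega$ equal $(1+o(1))2IK/M$. By (6), uniformly in $m$,
$$J(m)=(1+o(1))\frac Lr\tanh\frac{rIm}{L}.$$
For $r<1$, Theorem 5 applies, and solving $J(m)=L$ gives the first limit.

For $r>1$, take $\ell=\lceil L^2\rceil$ and $D=\lfloor N^{1-\varepsilon}\rfloor$, with $0<\varepsilon<1-1/r$. Both $J(\ell)$ and $J(D)$ equal $(1+o(1))L/r$, so (15) holds. Theorem 4 gives $\mathrm{ADD}^*_\alpha\ge(1-o(1))N^{1-\varepsilon}$. On the other hand, the procedure that never declares has zero FDR and ADD at most $2N$. Let $\varepsilon\downarrow0$. ∎

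For example, $4M^*$ sensors give a limiting delay about 10% above $(\log N)/I$, although $M^*/K\to0$. With $M^*/2$ sensors, no procedure has a smaller delay exponent than the one that ignores the data.

## VII. CONCLUSION

For incoherent Gaussian mixtures with rare, independent, symmetric changes, one Riccati recursion governs the optimal delay under FDR control. For random sensing matrices, it yields a sharp transition from logarithmic to nearly linear delay, and decision feedback reaches that transition in polynomial time.

The results are asymptotic, and the FDR is averaged over the prior, as in [3]. They do not cover non-uniform priors, unknown mixtures, streams of unequal strength, strong local correlations, or the critical case $r=1$.
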